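# Stable Payoff Distribution at the Cost of Regret in Newsvendor Games with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Retailers who pool inventory may know their own demand distributions without knowing how the demands depend on each other. We ask how stable their cooperation can be made. The retailers are risk neutral, share one price and one cost, and have arbitrary univariate demand distributions with finite means. For every order quantity we construct an explicit rule that divides the realized profit according to the realized demands. Fixed subsidies totalling at most $K$ times the worst-case regret of the order make this rule stable under every joint distribution, even against coalitions that know the distribution and reorder. Here $K$ is a large absolute constant. Consequently, the least core value and the cost of stability both equal the minimax regret up to a constant factor, in every instance. An unsubsidized stable contract exists exactly when one order is optimal for all joint distributions. We also show that $K\ge2$, and that no such constant exists for proportional shares, for competitive transfer prices, or when bivariate marginals are prescribed.

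## 1 Introduction

In a newsvendor game, retailers place a joint order, serve their demands from common stock, and divide the profit. When the joint demand distribution is known, the core is non-empty [11], and a core allocation can be obtained from dual prices [3, 10]. This allocation depends on the joint distribution, which retailers with separate sales records do not know.

Doan and Nguyen [4] therefore take only marginal distributions as given. They seek one division that is stable under all compatible joint distributions. Their robust core consists of fixed proportional shares. They prove that it is non-empty at extreme cost-to-price ratios, and their experiments show that it can be empty in between. The 2016 version of [5] lets a departing coalition choose its own order and leave whenever it gains under some distribution. We adopt that notion of departure. Our question is how much instability remains under the best possible contract.

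Several other forms of contract have been studied; see the survey [6]. Suijs et al. [15] combine shares with side payments. Ieong and Shoham [7] allow arbitrary state-contingent payments under a common prior. Pantazis et al. [13] study fixed allocations under Wasserstein ambiguity, assuming that the resulting core is non-empty. Closest to our construction are the competitive transfer prices of Anupindi, Bassok and Zemel [1], which also appear in energy aggregation [9]. These need no distributional information and prevent any coalition from gaining with the stock it already owns. They do not prevent it from gaining by ordering differently.

One obstruction applies to every contract. The order is chosen without knowing the distribution, so the grand coalition itself falls short of its value. The smallest achievable worst-case shortfall is the *minimax regret*, a standard criterion for a single newsvendor [14]. Stability imposes exponentially many further conditions, and a coalition's own ordering problem can be more ambiguous than that of the whole pool. We prove that, with univariate marginals, all these conditions together cost only a constant factor. To our knowledge, no such bound was previously available.

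### Contributions and paper outline

1. Section 2 defines contracts and states the main result, Theorem 1. Its constant does not depend on the number of retailers, the marginals or the prices.
2. Section 3 constructs the contract. It adds two explicit transfers to competitive pricing.
3. Section 4 proves the theorem, using duality for the marginal problem.
4. Section 5 treats computation for bounded integer demands. It also shows that the constant is at least 2, and that the theorem fails for transfer prices alone and for multivariate marginals.

## 2 Stochastic Newsvendor Games

### 2.1 Definitions

Let $\mathcal N=\{1,\dots,N\}$ be the set of retailers. The demand $d_j\ge0$ has a known distribution with finite mean, and $\mathcal P$ is the set of all joint distributions with these marginals. For a vector $a$, write $a(S)=\sum_{j\in S}a_j$. Given $0<c<p$, put
$$\Pi(y,D)=p\min\{y,D\}-cy,\qquad v_P(S)=\max_{y\ge0}\mathbb E_P\,\Pi(y,d(S)).$$

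**Definition 1.** A *contract* is an order $y\ge0$ together with payments $x_j(d)$, integrable under every $P\in\mathcal P$, that sum to $\Pi(y,d(\mathcal N))$. The *excess* of $S\subseteq\mathcal N$ under $P$ is $v_P(S)-\mathbb E_Px(S)$. The contract is *stable* if no excess is positive.

The grand coalition is included in this definition.

**Definition 2.** The *least core value* $\epsilon^*$ is the infimum, over contracts, of the supremum of the excess over $S$ and $P$. Following [2], the *cost of stability* $\mathrm{CoS}$ is the infimum of $z(\mathcal N)$ over contracts and vectors $z\ge0$ such that
$$\mathbb E_Px(S)+z(S)\ge v_P(S)\qquad\forall S\subseteq\mathcal N,\ P\in\mathcal P.\tag{1}$$

The regret of an order and the minimax regret are
$$\mathrm{Reg}(y)=\sup_{P\in\mathcal P}\{v_P(\mathcal N)-\mathbb E_P\Pi(y,d(\mathcal N))\},\qquad \mathrm{Reg}^*=\inf_{y\ge0}\mathrm{Reg}(y).$$

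**Example 1.** Let $p=2$ and $c=1$. Let $d_1,d_2$ be uniform on $\{0,1\}$ and let $d_3=1$. The order $y=2$ has zero regret. If $d_1=d_2$, then $v_P(\{3\})=v_P(\mathcal N)=1$, so retailer 3 needs a share of at least 1. If $d_1=1-d_2$, then $v_P(\{1,2\})=1$ and $v_P(\mathcal N)=2$, so the other two need a share of at least $1/2$. Thus no proportional contract is stable.

### 2.2 Existence of Stable Contracts

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every game of Section 2.1 and every $y\ge0$, the contract $(y,x)$ of Section 3 satisfies (1) for some $z\ge0$ with $z(\mathcal N)\le K\,\mathrm{Reg}(y)$.*

**Corollary 1.** *In every game of Section 2.1,*
$$\mathrm{Reg}^*\le\epsilon^*\le\mathrm{CoS}\le K\,\mathrm{Reg}^*.$$
*A stable contract exists if and only if some order is optimal for every $P\in\mathcal P$.*

**Proof.** The worst-case excess of $\mathcal N$ is $\mathrm{Reg}(y)$, and (1) bounds every excess by $z(\mathcal N)$. Now apply Theorem 1. $\square$

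We do not optimize $K$. Throughout, $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

## 3 Construction of the Contract

### 3.1 Normalization

Scale money so that $p=1$, and put $\kappa=c$ and $\tau=1-\kappa$. Let $Q_j$ be the quantile function of $d_j$.

A *state* is a vector of ranks $\omega\in(0,1)^N$, with $d_j=Q_j(\omega_j)$. A *subcoupling* is a measure $\mu$ on states whose marginals are at most Lebesgue measure. It is a *coupling* if its mass $|\mu|$ is one. Every subcoupling extends to a coupling, and the couplings induce exactly the distributions in $\mathcal P$. Ranks can be drawn from demands by independent randomization within atoms. We may therefore define payments on states and then average over this randomization.

Choose $u\in[0,1]$ and real numbers $y_j$ summing to $y$ such that $Q_j\le y_j$ on $(0,u)$ and $Q_j\ge y_j$ on $(u,1)$. This is possible when $u$ is a rank at which $\sum_jQ_j$ crosses $y$, with $u\in\{0,1\}$ if there is no crossing. Let $G_j$ be zero on the closed interval between $u$ and $\tau$, and equal to $Q_j-y_j$ elsewhere. Put
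$$X_j=G_j(\omega_j),\qquad X=X(\mathcal N),\qquad D_j=d_j-y_j-X_j.$$
Each $G_j$ is nondecreasing. Call $j$ *high* if $\omega_j>\tau$ and *low* if $\omega_j<\tau$, ignoring the null event $\omega_j=\tau$. High retailers have $X_j\ge0$ and low retailers have $X_j\le0$.

The number $\Delta=\sum_j\mathbb E|D_j|$ is the integral of $|\sum_jQ_j-y|$ between $u$ and $\tau$. This is the regret of $y$ when all ranks coincide, so $\Delta\le\mathrm{Reg}(y)$.

In the *normalized game*, payments must sum to $\min\{0,X\}$, and the value of $S$ is
$$\tilde v(S)=\max_{t\in\mathbb R}\{\mathbb E\min\{t,X(S)\}-\kappa t\}.$$
We have $|v_P(S)-\tau y(S)-\tilde v(S)|\le\sum_{j\in S}\mathbb E|D_j|$. Also, the true profit differs from $\tau y+\min\{0,X\}$ by at most $\sum_j|D_j|$. Hence the normalized game has regret $R_0\le3\,\mathrm{Reg}(y)$.

Normalized payments give a true contract: add $\tau y_j$ to the payment of $j$, and assign the difference in profit to one retailer. This requires at most $2\Delta$ of extra subsidy. It therefore suffices to treat the normalized game.

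Fix any $R>R_0$. For every subcoupling $\mu$ and every $r>0$,
$$\int\min\{r,X^+\}\,d\mu\le\kappa r+R_0,\qquad\int\min\{r,X^-\}\,d\mu\le\tau r+R_0.\tag{2}$$
All excesses are preserved by the *reflection*
$$\omega_j\mapsto1-\omega_j,\qquad X_j\mapsto-X_j,\qquad\kappa\leftrightarrow\tau,\qquad x_j\mapsto x_j-X_j,\qquad t\mapsto-t.$$

### 3.2 The Leader

Put $\eta=\min\{\kappa,\tau\}/10$ and $\rho=6R/\eta$. Define
$$a_j^+=G_j(\tau+\eta),\qquad a_j^-=-G_j(\tau-\eta),\qquad w_j=a_j^++a_j^-.$$
Relabel so that $w_1$ is largest. Retailer 1 is the *leader*, and $F=\mathcal N\setminus\{1\}$ is the set of *followers*.

**Lemma 1.** $a^-(F)\le a_1^++\rho$.

**Proof.** Let $m=\max\{w_1,w(\mathcal N)/3\}$. Starting from singletons, merge two groups whenever their total weight is at most $m$. At most five groups remain, since otherwise three disjoint pairs of groups would each weigh more than $w(\mathcal N)/3$.

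Let $\xi$ have Lebesgue measure on $(0,\tau+\eta)$. Give all members of group $k$ the rank $\xi-2k\eta$ modulo $\tau+\eta$. This is a subcoupling of mass $\tau+\eta$ in which at most one group has rank above $\tau-\eta$. On it, $X\le m-a^-(\mathcal N)$. By (2), $a^-(\mathcal N)\le m+R/\eta$. By reflection, $a^+(\mathcal N)\le m+R/\eta$.

If $m=w_1$, the first inequality proves the claim. Otherwise, adding the two gives $w(\mathcal N)\le\rho$. $\square$

### 3.3 Payments

In a given state, $j$ is a *buyer* if $X_j>0$ and a *seller* if $X_j<0$. Let $U=\sum_jX_j^+$ be the total shortage and $V=\sum_jX_j^-$ the total surplus. Let $b$ be the largest buyer and $i$ the largest seller, with sizes $\hat U$ and $\hat V$ (zero if there is none). Put
$$U'=U-\hat U,\quad V'=V-\hat V,\quad M=\max\{U,V\},\quad\zeta=U-\hat V,\quad\sigma=U+X_1.$$

The state is *short* if $X>0$, or if $X=0$ and the leader is high. Otherwise it is *long*. It is *bilateral* if $\min\{\hat U,\hat V\}\ge0.99M>0$. In a short state that is not bilateral,
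$$U\le100\max\{U',\zeta\}.\tag{3}$$

Let $s$ be the largest $\xi\ge0$ such that
$$\sum_{j\in F}\mathbb E\min\{\xi,X_j^+\}\ge40\kappa\xi.$$
Equality holds at $\xi=s$.

The contract starts from the competitive payments: $x_j=0$ in short states and $x_j=X_j$ in long states. In short states it adds two transfers.

**(T1)** If the state is bilateral, $i$ pays $M/2$ to $b$.

**(T2)** If the leader is low, it pays each buyer $j$ not paid under (T1) the amount
$$\begin{cases}X_j&\text{if }\sigma\le s,\\ (X_j-\sigma)^+&\text{if }s<\sigma\le U'/100,\\ 0&\text{otherwise.}\end{cases}$$

In long states it adds the reflections of (T1) and (T2), using the reflected threshold. The contract is therefore invariant under reflection, and it does not depend on $R$.

Competitive pricing gives the sellers all gains from trade, however small the net shortage is. The transfers correct this near a tie. Rule (T1) splits the gain between two dominant traders. The middle case of (T2) pays buyers their marginal contributions, as in Vickrey's rule [16].

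## 4 Stability of the Contract

A coalition that orders $t$ extra units pays $\kappa t$ and gains essentially at most $t$ in each state. Its best states of total mass $\kappa$ thus only repay the order. We must show that all remaining states yield $O(R)$.

### 4.1 Dual Functions

We use the following duality theorem [8]. For a bounded continuous function on $\mathbb R^N$, the supremum of its expectation under given marginals equals the infimum of $\sum_j\mathbb E\varphi_j$ over integrable real functions $\varphi_j$ of one coordinate whose sum dominates it everywhere.

Apply this to $\min\{r,X^+\}$ at a *level* $r>0$. Replace $\varphi_j(a)$ by $\inf_{a'\ge a}\varphi_j(a')$, shift constants between the functions, and compose with $G_j$. By (2), we obtain nondecreasing functions $f_j\ge0$ with
$$f(\omega):=\sum_jf_j(\omega_j)\ge\min\{r,X^+\},\qquad\mathbb Ef\le\kappa r+R.$$
Fix such functions for each level. Define
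$$\theta_j=\inf_{\omega_j>\tau}f_j(\omega_j),\qquad\theta=\theta(\mathcal N),\qquad\gamma=r-\theta,\qquad g=\gamma+R/\kappa,$$
and the nonnegative functions
$$h=\sum_{j\text{ high}}(f_j-\theta_j),\qquad l=\sum_{j\text{ low}}f_j,\qquad k=\sum_{j\text{ low}}\theta_j.$$
Then $f=(\theta-k)+h+l$. The expectations $\bar h,\bar l$ do not depend on the coupling, and
$$\bar h+\bar l\le\kappa g,\qquad\gamma\ge-R/\kappa,\qquad\sum_jf_j(\tau-\eta)\le\bar l/\eta.\tag{4}$$

Let the ranks outside a set $A$ tend to $\tau$ from above. This gives, in every state,
$$\theta+\sum_{j\in A}(f_j-\theta_j)\ge\min\{r,X(A)\}.\tag{5}$$
In particular, the sum in (5) is at least $\gamma$ whenever $X(A)\ge r$. Thus $h\ge\gamma$ whenever $U\ge r$. We will apply (5) to states assembled from coordinates of other states.

**Lemma 2.** *Let $I\subseteq F$. If the buyers in $F\setminus I$ have total shortage at least $r+\rho$ in a state $e$, then*
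$$\theta(I)\le h(e)-\gamma+2g+\sum_{j\in I}f_j(\tau-\eta).$$

**Proof.** Let $A$ consist of these buyers at their ranks in $e$, the leader at rank $\tau+\eta$, and $I$ at rank $\tau-\eta$. Lemma 1 gives $X(A)\ge r$. Apply (5), noting that $f_1(\tau+\eta)-\theta_1\le\bar h/(\kappa-\eta)\le2g$. $\square$

Write $\omega\vee\omega'$ for the coordinatewise maximum. Since $f_j\ge0$, we have $f(\omega\vee\omega')\le f(\omega)+f(\omega')$.

**Lemma 3.** *If $\nu$ is a subcoupling of mass at least $8\kappa$ on which $X\ge-U/4$, then $\int\min\{r,U\}\,d\nu\le16\int f\,d\nu$.*

**Proof.** Split $\nu$ at a median of $U$ into an upper half $\nu^+$ and a lower half $\nu^-$. Fix $\omega$ in the upper half and draw $\omega'$ from $\nu^-/|\nu^-|$. Each retailer is high in $\omega'$ with probability at most $1/4$. So, with probability at least $1/2$, the buyers of $\omega$ that are low in $\omega'$ carry at least half of $U(\omega)$. In that event,
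$$X(\omega\vee\omega')\ge U(\omega)/2-U(\omega')/4\ge U(\omega)/4.$$
Hence $f(\omega)+\mathbb Ef(\omega')\ge\min\{r,U(\omega)\}/8$. Integrate over $\nu^+$, which carries at least half of the integral to be bounded. $\square$

**Lemma 4.** *Suppose $s>0$. For an absolute constant $C_1$, every coupling satisfies:*

*i)* $\mathbb E[\min\{s,\sigma\};\ 1\text{ low},\ X\ge0]\lesssim R$.

*ii) If $s>C_1R/\eta$, then* $\mathbb P(1\text{ low},\ X_1\ge-10s)\le4R/s$.

**Proof.** Work at level $s$. Give the leader a low rank, and give the followers independent uniform high ranks. Then $W=\sum_{j\in F}\min\{s,X_j\}$ has mean $40s$ and variance at most $40s^2$, and $h$ has mean at most $g$. By the inequalities of Chebyshev and Markov, some state $e$ has $W\ge20s$ and $h\le2g$.

Greedy grouping gives ten disjoint sets of followers, each with shortage at least $s$ in $e$. By (5), $10\gamma\le h(e)\le2\gamma+2R/\kappa$. Therefore $g\le2R/\kappa$ and $\bar h+\bar l\le2R$.

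We claim that $\theta(F)\lesssim R/\eta$. If $s\le\rho$, this follows from $\theta\le s+R/\kappa$. Otherwise, split $F$ into two parts that each contain five of the ten sets, and apply Lemma 2 to both parts.

i) Let $\nu$ be the coupling restricted to the stated event. Applying (5) to the leader and the buyers gives $\min\{s,\sigma\}\le\theta(F)+h+l$. If $|\nu|\le8\kappa$, then $|\nu|\le\min\{\tau,8\kappa\}\le80\eta$, and integration finishes the proof. Otherwise $\kappa<\tau$, so $\eta=\kappa/10$ and
$$\int f\,d\nu\le\kappa\theta(F)+\bar h+\bar l\lesssim R.$$
Lemma 3 applies, and $\sigma\le U$.

ii) Combine a low rank of the leader at which $X_1\ge-10s$ with the followers of $e$. By (5), $f_1\ge s-\theta(F)-h(e)\ge s/2$ if $C_1$ is large enough. Such ranks have measure at most $2\bar l/s$. $\square$

Let $\Lambda=\sigma$ in short states where the leader is low and $\sigma\le s$, and let $\Lambda=0$ in other short states. Define $\Lambda$ in long states by reflection. Lemma 4 gives
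$$\mathbb E\Lambda\lesssim R.\tag{6}$$

### 4.2 States in Which a Coalition Gains

Fix a coalition $S$ and $t\ge0$. With $C_0=2\cdot10^4$, put
$$\Gamma=\min\{t,X(S)\}-x(S),\qquad q=\big(\Gamma-C_0\Lambda\,\mathbb I\{1\in S\}\big)^+,\qquad Y=\sum_{j\in S}X_j^+,$$
$$\psi=\sup_{\xi>s}\Big\{t-\sum_{j\in S}(X_j-\xi)^+-80\xi\Big\}.$$
We use four types of state, each with a *size* $\Phi$.

| Type | Condition | Size $\Phi$ |
|---|---|---|
| I | $X\ge-\Phi/4$ | $X+V'/2$ |
| II | short, $\zeta\le U'/100$, $i\ne1$ | $U'$ |
| III | short, $\zeta\le U'/100$, $i=1\notin S$ | $\min\{U',\psi\}$ |
| IV | bilateral, $b\in S$, $i\notin S$ | $U$ |

Each size is a 1-Lipschitz function of $(X_j)_j$ in the $\ell_1$ norm, and is at most $U$. Every state of one of these types with $\Phi>0$ satisfies $X\ge-\Phi/4$.

**Lemma 5.** *We have $q\le\min\{t,Y\}$. Every state with $q>0$ has a type for which $q\le C_0\Phi$. If it satisfies the condition of type IV, then $q\le\min\{t,M\}-0.4M$.*

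**Proof.** First delete the payments under (T2) in states with $\sigma>U'/100$, together with their reflections. Such payments occur only if $\sigma\le s$. Their total is at most $U'$ in a bilateral state and at most $U$ otherwise. By (3) and $\zeta\le\sigma$, this total is at most $10^4\Lambda$. Let $\Gamma'$ be the gain after the deletion. Since the leader is the payer, it suffices to bound $\Gamma'-\Lambda\,\mathbb I\{1\in S\}$.

Call a short state *active* if the leader is low and $\sigma\le U'/100$. Then $i=1$ and $\zeta=\sigma$. So in a short state all remaining transfers are paid by $i$. Write $T(A)$ for the transfers received by $A$, and put $J=\mathcal N\setminus S$.

*Case 1: the state is short, and $i\in S$ or there is no seller.* Here $X(S)\le\zeta-\sum_{j\in J}X_j^+$. Each positive transfer to a buyer $j$ is at most $X_j-\zeta$, except in active states with $\sigma\le s$. In those states it is at most $X_j$, and $\zeta=\Lambda$. Consequently,
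$$T(J)>0\ \Longrightarrow\ X(S)+T(J)\le\Lambda\,\mathbb I\{1\in S\},\tag{7}$$
and then $q=0$. If $T(J)=0$, then $\Gamma'\le\min\{t,Y,\zeta\}$. Since $\zeta=X+V'$ is at most twice the size of type I, that type works.

*Case 2: the state is short and $i\notin S$.* Here $\Gamma'\le\min\{t,Y\}-T(S)$. In type IV, (T1) gives the required bound. Otherwise $Y\le100\max\{U',\zeta\}$. If $\zeta>U'/100$, type I works.

So assume $\zeta\le U'/100$, which gives $\Gamma'\le100U'$. If $i\ne1$, type II works. If $i=1$, the state is active and (T2) applies to every buyer in $S$. For $\sigma\le s$ we get $\Gamma'\le0$. For $\sigma>s$ we get
$$\Gamma'\le t-\sum_{j\in S}(X_j-\sigma)^+\le\psi+80\zeta.$$
Thus $\Gamma'\le160\zeta$ and type I works, or $\Gamma'\le2\psi$ and type III works.

*Case 3: the state is long.* A positive gain requires $b\in S$ and $T(J)>0$. Then $\Gamma'=\min\{t-X(S),0\}+T(J)$, and the reflection of (7) gives $q\le\min\{t,Y\}$.

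In type IV we have $X(S)\ge0.98M$ and $T(J)\le0.51M$, which gives the required bound. Otherwise a payment under the reflected (T2) leaves $S$. Then $-X\le V-\hat U\le V'/100$. Also $T(J)\le100V'$, using the reflection of (3) if the state is not bilateral. Since $X+V'/2\ge0.49V'$, type I works. $\square$

Assign one such type to each state with $q>0$, choosing IV whenever possible. Such a state is *heavy* if it has type IV and $M>t/2$. Heavy states satisfy
$$M<2.5t,\qquad q\le0.6t,\qquad Y\ge t/4.\tag{8}$$

### 4.3 The Total Gain

In this subsection, fix a coupling $\mathbb P$ and suppose that $t>0$ and $\mathbb P(X(S)\ge t)\ge\kappa$. Let $\nu_0\le\mathbb P$ be a measure of mass $\kappa$ on this event. All levels satisfy $r\le t$.

If $\mu_1+\mu_2$ is a subcoupling with $|\mu_1|=\kappa$, then (4) gives
$$\int(h-\gamma)\,d\mu_1+\int h\,d\mu_2+\bar l\le R.\tag{9}$$
Taking $\mu_1=\nu_0$ shows that $\bar l\le R$. Define
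$$l^*=l+\sum_{j\text{ low}}f_j(\tau-\eta)+4R/\kappa+k\,\mathbb I\{r\le\rho\}.$$
In a subcoupling $\mu$ of mass at most $8\kappa$, each retailer is low on mass at most $80\eta$. By (4), for every such $\mu$,
$$\int l^*\,d\mu\lesssim R.\tag{10}$$
Call a state *sound at level $r$* if $h\ge\gamma$ and $k\le6(h-\gamma)+l^*$.

**Lemma 6.** *A state of type I, II or III, or of type IV with $M\le t/2$, is sound at every level $r\le\min\{t,\Phi/4\}$.*

**Proof.** Since $U\ge r$, we have $h\ge\gamma$. We may assume $r>\rho$.

For type I, split the low retailers into two sets, each with surplus at most $(V+\hat V)/2$. Either set, together with all high retailers, has $X(A)\ge\Phi$. Adding the two instances of (5) gives $k\le2(h-\gamma)+l$.

In the other types, $X+\hat V\ge0.98U\ge r$. So (5) with $A=\mathcal N\setminus\{i\}$ gives
$$k-\theta_i\le h-\gamma+l-f_i.\tag{11}$$
It remains to bound $\theta_i$. In types II and III, the buyers can be split into two sets, each with shortage at least $U'/2\ge r$. Hence $h\ge2\gamma$ in these types, that is,
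$$g\le h-\gamma+R/\kappa.\tag{12}$$

*Type II.* The followers have shortage at least $U'\ge r+\rho$. Lemma 2 gives $\theta_i\le h-\gamma+2g+f_i(\tau-\eta)$.

*Type III.* Since $\psi>r$, some $\xi>s$ satisfies $t-\sum_{j\in S}(X_j-\xi)^+-80\xi\ge r$. Under $\nu_0/\kappa$, the mean of $h$ is at most $g$, and the mean of $\sum_{j\in F}\min\{\xi,X_j^+\}$ is below $40\xi$. So some state $e$ with $X(S)\ge t$ has these two quantities at most $4g$ and $80\xi$. As $S\subseteq F$,
$$\sum_{j\in S}\big(X_j(e)-X_j^+\big)^+\ge\sum_{j\in S}\big[(X_j(e)-\xi)^+-(X_j-\xi)^+\big]\ge r.$$
Keep the leader's rank, and give each follower the larger of its two ranks. The leader and the resulting buyers have $X(A)\ge\zeta+r\ge r$. By (5), $\theta_1\le f_1+h-\gamma+4g$.

*Type IV.* Choose $e$ with $X(S)\ge t$ and $h(e)\le g$. Combine the buyers of $e$ in $S$ with the seller $i\notin S$. Then $X(A)\ge t-M\ge t/2\ge r$, so $\theta_i\le f_i+g-\gamma=f_i+R/\kappa$.

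Soundness follows from (11), together with (12) in types II and III. $\square$

Let $H$ consist of the heavy states and the states with $q\ge t/4$.

**Lemma 7.** $t\,(\mathbb P(H)-\kappa)\lesssim R$.

**Proof.** Suppose $\mathbb P(H)=\kappa+\delta$ with $\delta>0$. Work at level $r=t/(16C_0)$, and put $\alpha=R/\delta+R/\eta$. We first show that $r\lesssim\alpha$. For this we may assume $r>\rho$.

On $H$ we have $Y\ge t/4$, so $h\ge\gamma$. By (4),
$$0\le\mathbb E[h-\gamma+l;\,H]\le R-\delta\gamma.$$
Hence $|\gamma|\le\alpha$ and $g\le\alpha$. Each retailer $j$ is low on a part of $H$ of mass at least $\delta$. So there is a state $e^j\in H$ in which $j$ is low and $h+l\le R/\delta$.

We claim that $\theta_j\le k(e^j)\lesssim\alpha$. If $e^j$ is not heavy, it is sound by Lemmas 5 and 6, and the claim follows. Suppose it is heavy, with largest traders $b$ and $i$. Inequality (11) still holds. Combine $b$ and $i$ from $e^j$ with the buyers of $e^b$ in $S$, who include neither of them. By (8), $X(A)\ge t/4-0.01M\ge r$. Thus (5) gives $\theta_i\lesssim\alpha$, and (11) proves the claim.

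In $e^1$, the followers have shortage at least $t/4$. List them, and let $j$ be the first at which the partial sum reaches half of the total. Lemma 2 applies to the set of followers before $j$ and to the set after $j$, because $t/8\ge r+\rho$. Each set therefore has $\theta(I)\lesssim\alpha$. Adding $\theta_1$ and $\theta_j$ gives $r=\gamma+\theta\lesssim\alpha$.

If $\delta\le8\kappa$, then $\delta\le\min\{\tau,8\kappa\}\le80\eta$, so $r\delta\lesssim R$. Otherwise $\eta=\kappa/10$ and $r\lesssim R/\kappa$. Then $\mathbb Ef\lesssim R$, and Lemma 3 on $H$ gives $r\delta\lesssim R$. $\square$

The next lemma bounds gains of all smaller sizes at once.

**Lemma 8.** *Let $\mu_1+\mu_2$ be a subcoupling with $|\mu_1|=\kappa$. Suppose the states of $\mu_1$ are sound at every level up to $r$. Suppose the states of $\mu_2$ have $q>0$, have one common type, and are not heavy. Then $\int\min\{r,\Phi\}\,d\mu_2\lesssim R$.*

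**Proof.** Consider any level $r'\le r$. Soundness, (9) and (10) give $\int k\,d\mu_1\lesssim R$. For each $j$,
$$\mu_2(j\text{ high})\le\kappa-\mu_1(j\text{ high})=\mu_1(j\text{ low}).$$
Therefore $\int(\theta-k)\,d\mu_2\le\int k\,d\mu_1$. Together with (9), this gives
$$\int f\,d\mu_2\lesssim R.\tag{13}$$
If $|\mu_2|>8\kappa$, Lemma 3 finishes the proof. So assume $|\mu_2|\le8\kappa$.

A state of $\mu_2$ with $\Phi\ge4r'$ is sound at level $r'$. In such a state,
$$r'=\gamma+(\theta-k)+k\le7f+6R/\kappa+l^*.$$
By (10) and (13),
$$r'\,\mu_2(\Phi\ge4r')\lesssim R\qquad\text{for all }r'\le r.\tag{14}$$
This handles the states with $\Phi\ge4r$.

Split the rest of $\mu_2$ at a median $\Phi_0$ of $\Phi$ into an upper half $\nu^+$ and a lower half $\nu^-$. By (14), $\Phi_0|\nu^\pm|\lesssim R$, which handles $\nu^-$. Take $\omega$ from $\nu^+$ and $\omega'$ from $\nu^-$. The Lipschitz property and $X\ge-\Phi/4$ give
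$$X(\omega\vee\omega')=\tfrac12\Big(X(\omega)+X(\omega')+\sum_j|X_j(\omega)-X_j(\omega')|\Big)\ge\Phi(\omega)/4-\Phi_0.$$
The right side is below $r$. So at level $r$ we have $f(\omega)+f(\omega')\ge\Phi(\omega)/4-\Phi_0$. Average over $\omega'$, integrate over $\nu^+$, and use (13). $\square$

**Proposition 1.** $\mathbb Eq-\kappa t\lesssim R$.

**Proof.** Restrict $\mathbb P$ to $\{q>0\}$, and remove mass $(\mathbb P(H)-\kappa)^+$ from $H$. By Lemma 7, this lowers the integral of $q$ by $O(R)$. If at most mass $\kappa$ remains, we are done, since $q\le t$.

Otherwise write the remainder as $\mu_1+\mu_2$ with $|\mu_1|=\kappa$. Here $\mu_1$ contains what is left of $H$, followed by the states with the largest $q$. Let $t_1\in(0,t/4]$ be the essential supremum of $q$ under $\mu_2$. Let $\beta$ be the heavy mass in $\mu_1$. By (8),
$$\int q\,d\mu_1\le\kappa t-0.4\beta t.\tag{15}$$

We now repair the heavy states. Let $\beta_j$ be the heavy mass in $\mu_1$ whose largest seller is $j$. Let $m_j$ be Lebesgue measure on $(\tau,1)$ minus the $j$th marginal of $\mu_1$ there. Then $|m_j|=\mu_1(j\text{ low})\ge\beta_j$.

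In each heavy state with largest seller $j$, redraw the rank of $j$ from $m_j/|m_j|$. Multiply $\mu_2$ by $\prod_{j\text{ high}}(1-\beta_j/|m_j|)$, reading $0/0$ as $0$. The resulting measures $\mu_1',\mu_2'$ sum to a subcoupling, and $\mu_2$ has lost mass at most $\beta$. Thus
$$\int q\,d\mu_2\le\beta t/4+\int q\,d\mu_2'.\tag{16}$$

Put $r=t_1/(4C_0)$. The repaired states have $X\ge0.49t$, so they have type I with size at least $4r$. The other states of $\mu_1'$ have $\Phi\ge t_1/C_0=4r$. By Lemma 6, all of them are sound at every level up to $r$.

On $\mu_2'$ we have $q\le4C_0\min\{r,\Phi\}$. Applying Lemma 8 to each of the four types gives $\int q\,d\mu_2'\lesssim R$. Now add (15) and (16). $\square$

### 4.4 Distribution of the Subsidy

**Proof of Theorem 1.** For $j\in F$, put
$$\pi_j=\frac{\mathbb E\min\{s,X_j^+\}}{\kappa s}\ \text{ if }s>0,\qquad\pi_j=\frac{\mathbb P(X_j>0)}{\kappa}\ \text{ if }s=0.$$
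By the definition of $s$, $\pi(F)\le40$. Let $\pi'$ be the reflected weights.

Fix a coalition $S$ and a coupling, and let $t$ attain $\tilde v(S)$. By reflection, assume $t\ge0$. Optimality gives $\mathbb P(X(S)\ge t)\ge\kappa$, and the excess is $\mathbb E\Gamma-\kappa t$. If $t=0$, then $q=0$. So by (6) and Proposition 1, the excess is always $O(R)$.

We claim that it is $O(R\,\pi(S))$ when $1\notin S$. In this case $\Gamma\le q$, so we may assume $t>0$. The inequality $\mathbb P(X(S)\ge t)\ge\kappa$ gives $\pi(S)\ge1$ if $t\ge s$, and $\pi(S)\ge t/s$ if $t<s$. Only the latter case needs further argument.

Suppose first that $s\le C_1R/\eta$. Since $\Gamma\le\min\{t,Y\}$, the excess is at most
$$\min\{\tau t,\ \mathbb E\min\{s,Y\}\}\le\min\{\tau,\kappa\}\,s\,\pi(S)\lesssim R\,\pi(S).$$

Now suppose $s>C_1R/\eta$. Consider a state with $X_1<-10s$ and $\Gamma>0$. It has $M>10t$, so by Lemma 5 it is not of type IV.

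- It is not long. With the leader low, a gain in a long state could come only from the reflected (T1), which would make the state type IV.
- It does not have $\sigma\le s$. In that case the leader would be the largest seller, and (T2) would pay every buyer in $S$ in full.

So the state is short with $\sigma>s$. Both parts of Lemma 4 now give $\mathbb P(\Gamma>0)\le\kappa+O(R/s)$. The excess is therefore $O(Rt/s)$, which proves the claim.

For a large absolute constant $C$, the subsidies
$$z_1=CR,\qquad z_j=CR\,(\pi_j+\pi_j')\quad(j\in F)$$
thus cover every excess in the normalized game. They total at most $81CR$. Let $R\downarrow R_0$ and undo the normalization as in Section 3.1. $\square$

## 5 Computation and Lower Bounds

### 5.1 Computing the Order

Given $y$, the contract uses only quantiles and truncated means of the marginals. For bounded integer demands, the best order can be found with a partial-sum network of the kind used in [12].

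**Proposition 2.** *If the data are rational and demands lie in $\{0,\dots,B\}$, an order attaining $\mathrm{Reg}^*$ can be found in time polynomial in $N$, $B$ and the input length.*

**Proof.** Use nodes $(j,m)$ for partial sums, and arcs $(j-1,m)\to(j,m+a)$ for $0\le a\le B$. Consider unit flows from $(0,0)$ to layer $N$ in which the arcs with increment $a$ in layer $j$ carry total flow $\mathbb P(d_j=a)$. By path decomposition, their terminal distributions are exactly the possible laws of $d(\mathcal N)$.

The worst-case loss of $y$ against each order in $\{0,\dots,NB\}$ is therefore the value of a linear program. Its objective is affine in $y$ on each interval $[m,m+1]$. Dualizing these programs gives one linear program for the best $y$ in each of the $NB$ intervals. $\square$

### 5.2 The Constant and Transfer Prices

A *transfer-price contract* pays $m_j+p(d_j-y_j)\,\mathbb I\{d(\mathcal N)<y\}$ whenever $d(\mathcal N)\ne y$, for constants $m_j,y_j$. This is competitive pricing with arbitrary stock ownership, side payments and treatment of ties.

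**Theorem 2.** *Let $n\ge3$ and $\alpha=1/(2n+2)$. There is a game with $n+1$ retailers in which*
$$\mathrm{Reg}^*\le\alpha,\qquad\epsilon^*\ge\frac{2n-4}{n+3}\,\alpha,$$
*and every transfer-price contract leaves an excess of at least $(n-2)\alpha/2$. In particular, $K\ge2$.*

**Proof.** Take $p=1$ and $c=1/2$. We describe centred demands $X_j$ and centred orders, since adding constants changes no excess. The value of $S$ is the integral of the lower half of the quantile function of $X(S)$.

Retailer 1 takes each of the values $\pm n$ with probability $n\alpha$, and each of $\pm(n-1)$ with probability $\alpha$. Each of the $n$ followers is uniform on $\{-1,1\}$. For all $r>0$ we have $\mathbb E\min\{r,X^\pm\}\le r/2+\alpha$, so the order $0$ has regret at most $\alpha$.

Write $+$ when all followers equal $1$, and $+^*$ when one uniformly chosen follower is changed to $-1$. Define $-$ and $-^*$ symmetrically. Consider the four joint distributions below, where two entries in a cell are equally likely.

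| | $X_1=-n$ | $X_1=1-n$ | $X_1=n-1$ | $X_1=n$ |
|---|---|---|---|---|
| $P_1$ | $-$ | $+$ | $+$ | $+^*$ |
| $P_2$ | $-^*$ | $-$ | $-$ | $+$ |
| $P_3$ | $-,\ -^*$ | $-$ | $+$ | $+,\ +^*$ |
| $P_4$ | $-,\ -^*$ | $+$ | $-$ | $+,\ +^*$ |

All four lie in $\mathcal P$, and $P_1+P_2=P_3+P_4$. Suppose that every excess of a contract is at most $\epsilon$. Put $A_k=\mathbb E_{P_k}x(F)+n^2\alpha$.

- Under $P_1$ and $P_2$, $v(F)=(-n^2+n-2)\alpha$. Hence $A_1,A_2\ge(n-2)\alpha-\epsilon$.
- Under $P_3$, $v(\mathcal N)-v(\{1\})=-n^2\alpha$. Hence $A_3\le\epsilon$.
- Under $P_4$, $v(\mathcal N)-v(\mathcal N\setminus\{j\})=-n\alpha$ for each follower $j$. Hence $A_4\le n\epsilon$.

Since $A_1+A_2=A_3+A_4$, we obtain $(n+3)\epsilon\ge(2n-4)\alpha$.

Now consider a transfer-price contract with $|y|<1$. Under $P_1,P_2,P_3$ there are no ties, and $\mathbb E[X(F);X<y]=-n^2\alpha$. The probabilities of $X<y$ are $n\alpha$, $(n+2)\alpha$ and $(n+1)\alpha$. Hence $A_1+A_2=2A_3$, which gives $\epsilon\ge(n-2)\alpha/2$.

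If $|y|\ge1$, let all followers have the sign opposite to $X_1$. Then $\mathbb EX=0$ and $\mathbb E|X|=2\alpha$. The excess of $\mathcal N$ is $(\mathbb E|X-y|-\mathbb E|X|)/2\ge n\alpha$. $\square$

### 5.3 Multivariate Marginals

The model of [4] also allows the joint distributions of disjoint groups of retailers to be prescribed. Definitions 1 and 2 apply to the smaller set $\mathcal P$, but Theorem 1 does not extend to it.

**Theorem 3.** *There is a game with four retailers and two prescribed non-overlapping bivariate marginals in which $\mathrm{Reg}^*=0$ and $\epsilon^*>0$.*

**Proof.** Let $p=4$ and $c=3$, and let every demand be uniform on $\{0,1\}$. Prescribe that $d_1,d_2$ are independent and that $d_3=d_4$. Every compatible distribution has $\mathbb P(d(\mathcal N)<1)\le1/4$ and $\mathbb P(d(\mathcal N)>1)\le3/4$. So $y=1$ is always optimal.

Let $P_1,P_1',P_2,P_2'$ set $d_3$ equal to $d_1$, $1-d_1$, $d_2$ and $1-d_2$, respectively. Then $P_1+P_1'=P_2+P_2'$. Suppose every excess is at most $\epsilon$.

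Under $P_1'$ we have $v(\{1,3\})=v(\{1,4\})=v(\mathcal N)=1$. Therefore
$$\mathbb E_{P_1'}x_1=\mathbb E_{P_1'}\big[x(\{1,3\})+x(\{1,4\})+x_2-x(\mathcal N)\big]\ge1-3\epsilon.$$
Under $P_1$ we have $\mathbb Ex_1\ge-\epsilon$. Under both $P_2$ and $P_2'$ we have $v(\{2,3,4\})=v(\mathcal N)$, so $\mathbb Ex_1\le\epsilon$. Hence $1-4\epsilon\le2\epsilon$, and $\epsilon\ge1/6$. $\square$

## 6 Conclusion

When only individual demand distributions are known, the cost of keeping a newsvendor pool together is determined, up to an absolute constant, by the regret of its order. Any order can be completed by an explicit sharing rule with this guarantee. Proportional shares and competitive transfer prices do not have this property.

The constant from our proof is far too large for numerical use, and its best value, which is at least 2, remains open. For multivariate marginals, Theorem 3 shows that regret is not the only obstruction to stability.
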